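\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\title{\LARGE \bf
On the limits of global convergence of area-constrained formations \\
under redesign of the distance terms
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper asks how far the global convergence of hierarchical formation control with distance and signed area terms can be extended by redesigning the distance terms. Let an agent have two neighbors pinned at $(\pm c,0)$ and a target at $(a,b)$ with $b>0$. For the usual quartic potential, high gain on the area term is known to give global convergence when $a^2/c^2<8$. We keep the quadratic area term, and allow on each edge any locally Lipschitz law which repels below the desired distance and attracts above it. It is shown that high gain can be made to work if and only if $a^2/c^2\le 9$. When the gain is free as well, the supremum of the offsets $|a|$ which allow global convergence lies between $3c+(16b^2c)^{1/3}$ and $\frac{13}{3}c+(64b^2c)^{1/3}$. These bounds differ by a factor of less than $1.6$. For monotone laws and $b\ge 2c/3$, a necessary and sufficient condition is obtained. Finally, the restriction on the shape disappears if the gain may depend on the sign of the area error.
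\end{abstract}

\section{INTRODUCTION}

Distance-based formation control lets agents form a shape without sharing a common orientation (see the survey \cite{OPA2015}). Its main difficulty is the presence of incorrect equilibria, among which are the reflected copies of the desired shape. Anderson et al.\ \cite{ASSAS2017} added a signed area term to the potential function in order to exclude reflections, and Sugie et al.\ \cite{SASD2018} built from it a hierarchical strategy for any number of agents forming equilateral triangles. Under this strategy, the analysis reduces to one agent with two neighbors pinned at $(\pm c,0)$ and a target $(a,b)$.

For this subsystem, Cao et al.\ \cite{CSAS2019} proved that the area gain $K=4$ gives {\it almost} global convergence for every triangle. Liu et al.\ \cite{LQZK2019} treated a related directed law under restrictions on the edge lengths. Convergence from {\it every} initial point was studied by Sugie, Tong, Anderson and Sun \cite{STAS2020}. They found the exact range of $K$ for isosceles triangles. For general triangles, they showed that the limit $K\to\infty$ gives global convergence if $a^2/c^2<8$, and an incorrect stable equilibrium if $a^2/c^2>8$. Later methods avoid such restrictions by controlling other variables \cite{LQ2020}, \cite{MBHD2021} or by adding internal states \cite{ZWG2026}, and \cite{MBHD2021} attributes the incorrect equilibria to interference between the distance and area constraints.

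The above analyses of the signed area approach all use the quartic distance potential. Many other attraction and repulsion laws are common in formation control \cite{SMAC2016}, \cite{CBB2017}, so one may hope that a better law would give global convergence for every triangle. We know of no earlier result which decides this.

The aim of this paper is to determine how much such a redesign can achieve. The area term stays quadratic, while the two distance laws are arbitrary and may be tailored to the triangle. For high gain, the constant $8$ can be raised to $9$ and no further (Theorem 1). For any gain, global convergence with $|a|>3c$ requires
\[
(|a|-3c)^4<64\,b^2c\,(|a|+c)
\]
(Theorem 2), and it is attainable whenever
\[
(|a|-3c)^3\le 16\,b^2c
\]
(Theorem 3). Thus the attainable offset grows as the $2/3$ power of the height. Theorem 3 also gives the exact condition for monotone laws when $b\ge 2c/3$. Theorem 4 shows that a gain with two values removes the obstruction. The proof of Theorem 2 follows classical mountain pass reasoning. Its particular step is to reflect a descending trajectory in the base line, so that the unknown distance terms cancel.

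\section{PROBLEM SETTING}

Consider a subsystem of three agents $i,j,k$ in the plane. Agents $i$ and $j$ are pinned, and agent $k$ has the target $p_k^*$, where
\[
p_i=\begin{bmatrix}-c\\0\end{bmatrix},~
p_j=\begin{bmatrix}c\\0\end{bmatrix},~
p_k=\begin{bmatrix}x\\y\end{bmatrix},~
p_k^*=\begin{bmatrix}a\\b\end{bmatrix}
\]
with $b>0$ and $c>0$. The desired distances are $d_{lk}^*:=\|p_k^*-p_l\|$ for $l=i,j$. The signed area is
\[
Z:=\tfrac12\det[\,p_j-p_i,~p_k-p_i\,]=cy,
\]
and its desired value is $Z^*=cb$.

A {\it design} consists of a gain $K>0$ and two functions $g_i,g_j:[0,\infty)\to{\bf R}$ with the following properties.
\begin{itemize}
\item[(A)] $g_l$ is locally Lipschitz.
\item[(B)] $g_l(s)<0$ for $s<d_{lk}^*$, and $g_l(s)>0$ for $s>d_{lk}^*$.
\end{itemize}
The design is called {\it monotone} if $g_i$ and $g_j$ are nondecreasing. It defines the potential function
\begin{align}
V=\sum_{l=i,j}\int_{d_{lk}^*}^{\|p_k-p_l\|}g_l(s)\,s\,ds+\frac K2(Z-Z^*)^2
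\label{eq:V}
\end{align}
and the control law $\dot p_k=-\partial V/\partial p_k$, that is,
\begin{align}
\dot p_k=&-\sum_{l=i,j}g_l(\|p_k-p_l\|)(p_k-p_l)\nonumber\\
&-K(Z-Z^*)\frac{\partial Z}{\partial p_k}.
\label{eq:law}
\end{align}
The law of \cite{SASD2018}, \cite{CSAS2019}, \cite{STAS2020} is the monotone design $g_l(s)=s^2-{d_{lk}^*}^2$. A design is {\it globally convergent} if every solution of (\ref{eq:law}) tends to $p_k^*$. An equilibrium other than $p_k^*$ is called {\it incorrect}. The problem is to find the triangles $(a,b,c)$ which admit a globally convergent design.

\section{MAIN RESULTS}

\subsection{Analysis for a three-agent case with high gain}

We start with a standard fact on gradient systems.

{\bf Lemma 1}~ A design is globally convergent if and only if it has no incorrect equilibrium. In that case $p_k^*$ is globally asymptotically stable.

{\bf Proof}~~ Necessity is clear. By (B), the vector field points inward on the boundary of every sufficiently large square centered at the origin. So all solutions are bounded, and they approach the set of equilibria by LaSalle's principle. Since $V$ vanishes at $p_k^*$ and is positive elsewhere, $p_k^*$ is stable. {\bf (QED)}

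For the case $|a|>3c$, we use normalized coordinates. By symmetry, let $a>3c$. Replace $x$ by $-(x+c)/(2c)$, $y$ by $y/(2c)$ and $t$ by $Kc^2t$, keeping the same letters. Then agent $i$ is at $(0,0)$, agent $j$ is at $(-1,0)$, and the target is $(x^*,h)$, where
\[
e:=\frac{|a|-3c}{2c}>0,~~~h:=\frac b{2c},~~~x^*:=-2-e.
\]
Let $r$ and $\rho$ be the distances of $(x,y)$ from agents $i$ and $j$, so that $\rho^2=r^2+2x+1$. Their desired values $d_i,d_j$ and two further lengths $r_0,r_1$ are given by
\begin{align*}
d_i^2&=(e+2)^2+h^2, & d_j^2&=(e+1)^2+h^2,\\
r_0^2&=e^2+h^2, & r_1^2&=d_j^2-1.
\end{align*}
They satisfy $h<r_0<r_1<d_j<d_i$. Put
\[
\nu(r):=-\frac{g_i(2cr)}{Kc^2},~~~\mu(\rho):=\frac{g_j(2c\rho)}{Kc^2},~~~\tau:=\nu-\mu.
\]
Thus $\nu$ has the sign of $d_i-r$, and $\mu$ has the sign of $\rho-d_j$. The vector field (\ref{eq:law}) becomes $u=(u_x,u_y)$ with
\begin{align}
u_x=\nu x-\mu(1+x),~~~u_y=h-(1-\tau)y.
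\label{eq:u}
\end{align}
It is the negative gradient of the rescaled potential
\[
V=\phi_i(r)+\phi_j(\rho)+\tfrac12(y-h)^2.
\]
Here $\phi_i,\phi_j\ge0$, $\phi_i(d_i)=\phi_j(d_j)=0$, and $\phi_i$ is strictly decreasing on $[0,d_i]$. The equation $u_x=0$ is equivalent to
\begin{align}
\nu=(1+x)\tau,~~~\mu=x\tau.
\label{eq:null}
\end{align}
The following facts hold for every design, by (\ref{eq:u}) and the signs of $\nu$ and $\mu$.
\begin{itemize}
\item[(S1)] $u_y>0$ on the line $y=0$.
\item[(S2)] $u_x>0$ wherever $x\ge0$ and $\rho<d_j$. This includes the points $(0,y)$ with $|y|<r_1$.
\item[(S3)] $u_x=-\nu(r)$ on the line $x=-1$.
\item[(S4)] $u_x<0$ on the line $x=d_i$, and $u_y<0$ on the line $y=d_i$.
\end{itemize}

The first result settles the high gain case.

{\bf Theorem 1:}~ If $a^2/c^2\le9$, then the laws
\begin{align}
\begin{split}
g_i(s)&=\Bigl(1-\frac a{9c}\Bigr)(s^2-{d_{ik}^*}^2),\\
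g_j(s)&=\Bigl(1+\frac a{9c}\Bigr)(s^2-{d_{jk}^*}^2)
\end{split}
\label{eq:weights}
\end{align}
give a globally convergent design for every $K\ge2(a^2+b^2)/c^2$. If $a^2/c^2>9$, then for any $g_i,g_j$ satisfying (A) and (B) and all sufficiently large $K$, there is a nonempty open set of initial points from which $p_k(t)$ does not converge to $p_k^*$.

{\bf Proof}~~ {\bf (i)} Let $a^2\le9c^2$. In the original coordinates, put
\[
m:=a/9,~~\bar x:=x-m,~~\bar a:=a-m,~~\gamma:=c^2-m^2,
\]
and $w:=\bar x^2+y^2-\bar a^2-b^2$. The assumption is equivalent to $\bar a^2\le8\gamma$. The errors of the squared distances to agents $i$ and $j$ are
\[
w+2(c+m)(\bar x-\bar a),~~~w-2(c-m)(\bar x-\bar a),
\]
and their weights are $1-m/c$ and $1+m/c$. Hence
\[
V=\tfrac12w^2+2\gamma(\bar x-\bar a)^2+\kappa(y-b)^2,~~~\kappa:=Kc^2/2,
\]
and an equilibrium satisfies
\begin{align}
\bar x(w+2\gamma)=2\gamma\bar a,~~~y(w+\kappa)=\kappa b.
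\label{eq:quartic}
\end{align}
Since $\kappa\ge\bar a^2+b^2\ge-w$, the second equation gives $w+\kappa>0$ and $y>0$.

If $w=0$, the equilibrium is $p_k^*$. If $w>0$, then $|\bar x|\le|\bar a|$ and $0<y<b$, which contradicts the definition of $w$.

Suppose $w<0$. Then $y>b$, so that
\begin{align}
\bar x^2-\bar a^2<w<0.
\label{eq:wneg}
\end{align}
In particular $|\bar x|<|\bar a|$, and we may assume $\bar a>0$ by symmetry. From (\ref{eq:quartic}), $\bar x\ne0$ and $w=2\gamma(\bar a-\bar x)/\bar x$, so $\bar x<0$. Multiplying the first inequality of (\ref{eq:wneg}) by the negative number $\bar x/(\bar a-\bar x)$, we get
\[
2\gamma<-\bar x(\bar x+\bar a)\le\bar a^2/4.
\]
This contradicts $\bar a^2\le8\gamma$. So Lemma 1 applies.

{\bf (ii)} Let $a^2>9c^2$. In the normalized coordinates, fix $y_0$ with $h<y_0<r_1$, and consider the rectangle $[0,d_i]\times[0,y_0]$. By (S1), (S2) and (S4), the field points inward on the bottom, left and right sides. On the top side, $\tau\to0$ uniformly as $K\to\infty$, so $u_y\to h-y_0<0$. Therefore the rectangle is positively invariant for large $K$. It does not contain the target. {\bf (QED)}

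For high gain, then, two constant weights already achieve all that any redesign of the distance terms can achieve.

\subsection{An obstruction for arbitrary gain}

Theorem 1 leaves open what can be done when $K$ is tuned together with $g_i$ and $g_j$. The next result, which is the main contribution of this paper, applies to all designs.

{\bf Theorem 2:}~ Let $|a|>3c$. If a globally convergent design exists, then
\begin{align}
\Bigl(b+\sqrt{(|a|-3c)^2+b^2}\Bigr)^2<4b\sqrt{(|a|+c)^2+b^2}.
\label{eq:nec}
\end{align}
In particular,
\begin{align}
(|a|-3c)^4<64\,b^2c\,(|a|+c).
\label{eq:nec2}
\end{align}

{\bf Proof}~~ Take a globally convergent design and use the normalized coordinates. Put $D:=[-1,d_i]\times[0,d_i]$.

{\bf (i)} First we construct a path on which $V$ is small. The interior point $q:=(e,h)$ of $D$ has $r=r_0$, $\rho=d_j$ and no area error. Hence $V(q)=\phi_i(r_0)$.

The solution starting at $q$ tends to the target, which lies outside $D$. Let $\Gamma$ be its path up to and including its first point on $\partial D$. By (S1) and (S4), this point is $(-1,y_1)$ with $0<y_1<d_i$. We have $u_x\le0$ there, so (S3) yields
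\begin{align}
1+y_1^2\le d_i^2.
\label{eq:exit}
\end{align}
Since $V$ does not increase along solutions,
\begin{align}
V\le\phi_i(r_0)~~\mbox{and}~~y<d_i~~~\mbox{on }\Gamma.
\label{eq:onGamma}
\end{align}
In particular $\phi_i(r)\le\phi_i(r_0)$, and so $r\ge r_0$, on $\Gamma$.

{\bf (ii)} Let $\Sigma$ be the vertical segment from $(e,0)$ to $q$. Let $O$ be the connected component of $D\setminus(\Sigma\cup\Gamma)$ which contains the origin. It is path connected and relatively open in $D$, and its closure $\bar O$ is contained in $O\cup\Sigma\cup\Gamma$. The convex set
\[
B:=\{(x,y)\in D:~r<r_0,~x<e\}
\]
contains the origin and does not meet $\Sigma\cup\Gamma$. Hence $B\subset O$, and $(0,r_0)\in\bar O$.

The end points $(e,0)$ and $(-1,y_1)$ of the path $\Sigma\cup\Gamma$ divide $\partial D$ into two arcs. Two paths in a rectangle must meet if their end points alternate along its boundary. So $O$ meets only the arc which contains the origin. In other words, each point of $O\cap\partial D$ satisfies either $y=0$, or $x=-1$ and $y<y_1$.

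{\bf (iii)} Now reflect in the base line. The distances $r$ and $\rho$ do not change, so
\begin{align}
W(x,y):=V(x,-y)=V(x,y)+2hy.
\label{eq:W}
\end{align}
Let $z$ be a point at which $W$ attains its maximum over $\bar O$. We show that $z\in\Gamma$ by excluding the other possibilities.
\begin{itemize}
\item If $z\in O$ is interior to $D$, then its mirror image is a critical point of $V$ with $y<0$. This is an incorrect equilibrium.
\item If $z\in O$ lies on $y=0$, then $\partial W/\partial y=u_y>0$ by (S1). So $W$ is larger just above $z$.
\item If $z\in O$ lies on $x=-1$ with $y<y_1$, then $r<d_i$ by (\ref{eq:exit}). So $\partial W/\partial x=\nu(r)>0$ by (S3), and $W$ is larger just to the right of $z$.
\item If $z\in\Sigma\setminus\{q\}$, then $\rho<d_j$, and $\partial W/\partial x<0$ by (S2). So $W$ is larger just to the left of $z$, and those points belong to $B$.
\end{itemize}

{\bf (iv)} From $z\in\Gamma$, (\ref{eq:onGamma}) and (\ref{eq:W}), we obtain
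\begin{align*}
\phi_i(r_0)+\tfrac12(r_0+h)^2&\le W(0,r_0)\\
&\le W(z)<\phi_i(r_0)+2hd_i.
\end{align*}
The unknown value $\phi_i(r_0)$ cancels, and we are left with
\[
(r_0+h)^2<4hd_i.
\]
This is (\ref{eq:nec}).

Subtracting $4hr_0$ gives $(r_0-h)^2<4h(d_i-r_0)$. The product of the last two inequalities is
\[
e^4<16h^2(d_i^2-d_ir_0).
\]
By the Cauchy--Schwarz inequality, $d_ir_0\ge e(e+2)+h^2$. Hence $e^4<32h^2(e+2)$, which is (\ref{eq:nec2}). {\bf (QED)}

Since $K=4$ gives almost global convergence for every triangle \cite{CSAS2019}, Theorem 2 shows that the gap between almost global and global convergence cannot be closed by any choice of the distance terms.

{\it Remark:}~ Suppose the area term is replaced by $K\psi(Z-Z^*)$, where $\psi(0)=0$ and $\psi'$ is locally Lipschitz with the sign of its argument. Facts (S1)--(S4) still hold, and the same proof gives
\[
\psi(-cR-cb)\le\max_{0\le y\le d}\bigl[\psi(-cy-cb)-\psi(cy-cb)\bigr]
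\]
with $R=2cr_0$ and $d=2cd_i$. Fix an even $\psi$, $c$, and $|a|>3c$, and let $b\to0$. The right side tends to zero, while the left side has a positive limit. So no fixed even area penalty gives global convergence for all heights when $a^2/c^2>9$, whatever the gain and the distance laws.

\subsection{Designs beyond the high gain limit}

We now show that the order of growth in (\ref{eq:nec2}) is attained. For $|a|>3c$, consider the circular arc of points $(\xi,\eta)$ with $\eta>0$, $0\le\xi\le|a|-3c$ and
\[
(\xi+2c)^2+\eta^2=(|a|-c)^2+b^2.
\]
The relevant condition is that, at every point of this arc,
\begin{align}
\xi(\eta-b)<2bc\Bigl(1+\frac{\eta}{\sqrt{\xi^2+\eta^2}}\Bigr).
\label{eq:C}
\end{align}

{\bf Theorem 3:}~ Let $|a|>3c$.
\begin{itemize}
\item[(a)] If condition (\ref{eq:C}) holds, there is a globally convergent monotone design.
\item[(b)] Condition (\ref{eq:C}) holds if $(|a|-3c)^3\le16b^2c$.
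\item[(c)] If $b\ge2c/3$, then a globally convergent monotone design exists if and only if condition (\ref{eq:C}) holds.
\end{itemize}

{\bf Proof}~~ In the normalized coordinates, the arc is
\[
{\cal A}:=\{(x,y):~\rho=d_j,~0\le x\le e,~y>0\}.
\]
On ${\cal A}$ we have $r^2=r_1^2-2x$, so $r_0\le r\le r_1$. Inequality (\ref{eq:C}) takes the two equivalent forms
\begin{align}
x(y-h)&<h(1+y/r),\label{eq:C1}\\
(1+x)(1-h/y)&<1+h/r.\label{eq:C2}
\end{align}

{\bf (a)} Since ${\cal A}$ is compact, there is $\theta\in(0,1)$ such that
\begin{align}
(1+x)(1-h/y)<1+\theta h/r~~~\mbox{on }{\cal A}.
\label{eq:theta}
\end{align}
Define
\begin{align}
\nu(r):=1+\frac{\theta h}{\max\{r,r_0\}}~~~(0\le r\le r_1),
\label{eq:nu}
\end{align}
and extend $\nu$ continuously to $r\ge r_1$ as the affine function which vanishes at $d_i$. For an integer $N\ge d_j$, define
\[
\mu(\rho):=\begin{cases}(\rho-d_j)/N&(\rho\le d_j),\\ N(\rho-d_j)&(\rho\ge d_j).\end{cases}
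\]
For any $K>0$, these functions determine a monotone design. By Lemma 1, it suffices to show that there is no incorrect equilibrium for large $N$. Every equilibrium satisfies (\ref{eq:null}) and
\begin{align}
(1-\tau)y=h.
\label{eq:yeq}
\end{align}

{\bf (a-i)} First we show that an incorrect equilibrium has $\tau>0$ and $x>-1$. Put $E_i:=r^2-d_i^2$ and $E_j:=\rho^2-d_j^2$. Direct expansion gives
\begin{align}
E_j-E_i&=2(x-x^*),\label{eq:id1}\\
(1+x)E_i-xE_j&=y^2-h^2-(x-x^*)^2.\label{eq:id2}
\end{align}
If $\tau=0$, then $y=h$ and $E_i=E_j=0$, so the point is the target.

If $\tau<0$, then by (\ref{eq:null}), $E_i$ has the sign of $1+x$ and $E_j$ has the sign of $-x$. So the left side of (\ref{eq:id2}) is nonnegative. Its right side is negative, because (\ref{eq:yeq}) gives $0<y<h$.

If $\tau>0$ and $x\le-1$, then $E_i\ge0>E_j$. By (\ref{eq:id1}), $x<x^*<-1$, and then $E_j<0$ implies $|y|<h$. So (\ref{eq:yeq}) gives $\tau>2$, and $\mu=x\tau<-2$. This contradicts $\mu\ge-d_j/N$.

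Hence $\tau>0$ and $x>-1$. It follows that $\nu>0$, and so $r<d_i$.

{\bf (a-ii)} Suppose that incorrect equilibria exist for arbitrarily large $N$. By (a-i), a subsequence of them converges. We may assume that either all its terms have $x\le0$, or all have $x>0$.

In the first case, $\mu\le0$ along the sequence, so $\rho\le d_j$ and $\mu\to0$. The limit point has $r^2\le d_j^2+1<d_i^2$, so $\tau$ tends to $\nu(r)>0$. From $\mu=x\tau$, the limit point has $x=0$, and hence $r=|y|\le r_1$. Then (\ref{eq:yeq}) gives $r|\nu(r)-1|=h$, which contradicts (\ref{eq:nu}).

In the second case, (\ref{eq:null}) gives $0<\mu<\nu\le\nu(0)$, so $\rho\to d_j$. The limit point therefore has $\rho=d_j$, $x\ge0$ and $r\le r_1$. Also $\tau=\nu/(1+x)$ converges, so (\ref{eq:yeq}) shows that $y\ne0$ and
\[
(1+x)(1-h/y)=\nu(r)>0
\]
at the limit point. If $y<0$, the left side is at least $1+h/r$, contrary to (\ref{eq:nu}). If $y>0$, then $y>h$, so the point lies on ${\cal A}$, contrary to (\ref{eq:theta}). This proves (a).

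{\bf (b)} The assumption reads $e^3\le8h^2$. Suppose (\ref{eq:C1}) fails at $(x,y)\in{\cal A}$. Then $x>0$, and
\[
y^2=h^2+(e^2-x^2)+2(e-x).
\]
On $[0,e]$ we have $x(e^2-x^2)\le2e^3/\sqrt{27}$ and $x^2(e-x)\le4e^3/27$. Therefore
\[
y^2\le h^2\Bigl(1+\frac{16}{\sqrt{27}\,x}+\frac{64}{27x^2}\Bigr)=h^2\Bigl(1+\frac8{\sqrt{27}\,x}\Bigr)^2,
\]
that is, $x(y-h)\le8h/\sqrt{27}$.

On the other hand, the failure of (\ref{eq:C1}) and $h^2\ge x^3/8$ give
\[
y\ge h\Bigl(1+\frac1x\Bigr)\ge\frac x{\sqrt8}\Bigl(\sqrt x+\frac1{\sqrt x}\Bigr)\ge\frac x{\sqrt2}.
\]
So $y/r\ge1/\sqrt3$, and $x(y-h)\ge(1+1/\sqrt3)h$. Since $1+1/\sqrt3>8/\sqrt{27}$, this is a contradiction.

{\bf (c)} Sufficiency is (a). For necessity, let $h\ge1/3$, let (\ref{eq:C2}) fail at $(x_q,y_q)\in{\cal A}$, and suppose that a monotone design is globally convergent. Let $r_q$ be the value of $r$ at this point. From (\ref{eq:C1}), $x_q>0$ and $y_q>h$, and so $y_q<r_q<r_1$. By (b), $e^3>8h^2\ge8/9$. This implies $e^2>8/9$, and hence $r_q\ge r_0>1$.

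{\bf (c-i)} We claim that
\begin{align}
\nu(r_q)\le1+h/r_q.
\label{eq:nubound}
\end{align}
Assume the contrary, and consider the compact set
\[
S:=\{(x,y):~-1\le x\le0,~y\le0,~r\le r_q\}.
\]
At each boundary point, we give a direction $v$ in which one can move within $S$ and for which $v^Tu<0$, so that $V$ increases.

On $x=0$, take $v=(-1,-\delta y)$ with small $\delta>0$, and use (S2). On $x=-1$, take $v=(1,0)$ and use (S3). On $y=0$ with $-1<x<0$, take $v=(0,-1)$ and use (S1).

The remaining points have $r=r_q$, $-1<x<0$ and $y<0$. Take $v=(-y,1+x)$. Its inner product with $(x,y)$ is $y<0$, so it points into $S$. From (\ref{eq:u}),
\[
v^Tu=|y|\bigl[(1+x)(1+h/|y|)-\nu(r_q)\bigr].
\]
Since $r_q>1$, we have $y^2/r_q^2\ge1-x^2\ge(1+x)^2$. So $(1+x)(1+h/|y|)\le1+h/r_q$, and $v^Tu<0$.

Thus $V$ attains its maximum over $S$ at an interior point, which is an incorrect equilibrium. This proves (\ref{eq:nubound}).

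{\bf (c-ii)} Let $(x,y)$ minimize $V$ over $[0,d_i]\times[0,y_q]$. It is not an interior point, because there is no incorrect equilibrium. By (S1), (S2) and (S4), it is not on the bottom, left or right side. So $y=y_q$, $u_x=0$ and $u_y\ge0$.

The last inequality means $\tau\ge1-h/y_q>0$. By (\ref{eq:null}), $\mu>0$, so $\rho>d_j$. Hence $x>x_q$ and $r>r_q$. Using (\ref{eq:null}), the failure of (\ref{eq:C2}), and (\ref{eq:nubound}), we get
\begin{align*}
\nu(r)=(1+x)\tau&>(1+x_q)(1-h/y_q)\\
&\ge1+h/r_q\ge\nu(r_q).
\end{align*}
But $\nu$ is nonincreasing for a monotone design, so this is impossible. {\bf (QED)}

Theorems 1--3 together locate the limit of all designs.

{\bf Corollary 1:}~ Let $A(b,c)$ be the supremum of those $|a|$ for which a globally convergent design exists. Then
\begin{align}
3c+(16b^2c)^{1/3}\le A(b,c)\le\tfrac{13}3c+(64b^2c)^{1/3}.
\label{eq:A}
\end{align}
Moreover, $A(b,c)\to3c$ as $b\to0$ with $c$ fixed.

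{\bf Proof}~~ The lower bound is Theorem 3 (a) and (b). For the upper bound, let $\varepsilon:=|a|-3c\ge4c/3$. The inequality of arithmetic and geometric means and (\ref{eq:nec2}) give
\[
(\varepsilon-\tfrac43c)^3(\varepsilon+4c)\le\varepsilon^4<64b^2c(\varepsilon+4c),
\]
so $\varepsilon<\frac43c+(64b^2c)^{1/3}$. In particular, $A(b,c)$ stays bounded as $b\to0$, and then (\ref{eq:nec2}) gives the limit. {\bf (QED)}

The ratio of the two bounds in (\ref{eq:A}) is less than $4^{1/3}<1.6$ for all $b$ and $c$.

\subsection{A gain with two values}

The proof of Theorem 2 compares a positive area error with the negative one at the mirror point. This suggests weighting the two signs differently, and that change alone is enough.

{\bf Theorem 4:}~ Let $a$, $b>0$ and $c>0$ be arbitrary, and let $K_-\ge2(a^2+b^2)/c^2$. In (\ref{eq:law}), take $g_l(s)=s^2-{d_{lk}^*}^2$ and
\begin{align}
K=\begin{cases}4&(Z\ge Z^*),\\ K_-&(Z<Z^*).\end{cases}
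\label{eq:two}
\end{align}
Then the vector field is locally Lipschitz, and $p_k^*$ is globally asymptotically stable.

{\bf Proof}~~ The gain changes only where $Z-Z^*=0$. So the field is locally Lipschitz and is the negative gradient of (\ref{eq:V}), and the proof of Lemma 1 applies. In the original coordinates, an equilibrium satisfies (\ref{eq:quartic}) with $m=0$, namely
\[
x(w+2c^2)=2c^2a,~~~y(w+\kappa)=\kappa b,
\]
where $w=x^2+y^2-a^2-b^2$ and $\kappa=Kc^2/2$.

If $y<b$, then $\kappa\ge a^2+b^2\ge-w$. So $0<y<b$, which gives $w>0$ and $|x|\le|a|$. This contradicts the definition of $w$.

If $y\ge b$, then $\kappa=2c^2$, $w\le0$ and $(x,y)=\lambda(a,b)$ with $\lambda=y/b\ge1$. Since $w=(\lambda^2-1)(a^2+b^2)$, we get $\lambda=1$. {\bf (QED)}

\subsection{Hierarchical control strategy}

Consider $n$ agents under the strategy of \cite{SASD2018}. Agents 1 and 2 are pinned at their desired distance. Each agent $k\ge3$ applies (\ref{eq:law}) with respect to two adjacent agents $i,j<k$, which are ordered so that $Z^*>0$. Its desired triangle is nondegenerate and has its own parameters $(a,b,c)$.

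{\bf Corollary 2:}~ If some triangle has $|a|>3c$ and violates (\ref{eq:nec}), then no choice of designs makes the system converge to the desired formation from all initial positions of agents $3,\dots,n$. Conversely, the desired formation is globally asymptotically stable if each of these agents uses either a globally convergent monotone design or the law of Theorem 4.

{\bf Proof}~~ For the first claim, start all agents preceding the agent in question at their desired positions. They stay there, and Theorem 2 applies.

For the second claim, we use induction on $k$ and the following theorem \cite{SS1990}. Let $\dot z=f_1(z)$, $\dot p=f_2(z,p)$ be locally Lipschitz. Suppose that $z^*$ is globally asymptotically stable for $f_1$, that $p^*$ is so for $f_2(z^*,\cdot)$, and that all forward solutions are bounded. Then $(z^*,p^*)$ is globally asymptotically stable.

Only the boundedness of $p_k$ remains to be checked, given bounded $p_i$ and $p_j$. The area $Z$ is affine in $p_k$. Let $Z_0$ be its value at $p_k=0$. The area term contributes to $p_k^T\dot p_k$ the amount
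\[
-K(Z-Z^*)(Z-Z_0)\le K(Z^*-Z_0)^2/4,
\]
which is bounded above. By monotonicity, the contribution of the distance terms tends to $-\infty$ as $\|p_k\|\to\infty$. So $p_k$ is bounded. {\bf (QED)}

\section{EXAMPLES}

This section applies the results to triangles with $b=c=1$.
\begin{itemize}
\item For $a=3$, an incorrect stable equilibrium at $K=80$ is exhibited in \cite{STAS2020}. The weights $2/3$ and $4/3$ of (\ref{eq:weights}) give global convergence for every $K\ge20$.
\item For $3<a\le5.5$, every fixed pair of distance laws fails at high gain. Still, a globally convergent monotone design exists, because $2.5^3<16$.
\item For $a=6$, no monotone design is globally convergent. Indeed, at $(\xi,\eta)=(2,\sqrt{10})$ the left side of (\ref{eq:C}) exceeds $4$, and the right side is less than $4$.
\item For $a=8$, no design at all is globally convergent, because $(1+\sqrt{26})^2>37>4\sqrt{82}$. The gain (\ref{eq:two}) with $K_-=130$ does give global convergence.
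\end{itemize}

Reordering the hierarchy does not always help. Consider four agents with the desired positions $(-1,0)$, $(1,0)$, $(8,1)$ and $(-8,-1)$, where all pairs except the last two agents are linked. In any hierarchy on this graph, the final agent has degree two. So its base is the edge between $(\pm1,0)$, and its triangle has $|a|=8$ and $b=c=1$. By Corollary 2, global convergence to this parallelogram fails for every choice of the pinned pair, the order, the distance laws and the constant gains.

\section{CONCLUSIONS}

We have bounded what a redesign of the distance terms can achieve in hierarchical formation control with a quadratic signed area term. For high gain, the exact limit is $a^2/c^2\le9$. For arbitrary gain, the attainable offset is of order $c+(b^2c)^{1/3}$, and it has been determined within a factor of $1.6$. A gain which depends on the sign of the area error removes the restriction on the shape. The exact boundary for arbitrary gain has been found for monotone designs with $b\ge2c/3$. It remains open for flatter triangles and for designs which are not monotone.

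\end{document}
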